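# ON THE ASYMPTOTIC COMPLETENESS OF KERNEL DENSITY ESTIMATORS WITH ONE BANDWIDTH PER OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix a kernel that is a bounded, symmetric, unimodal density with finite variance, and give each observation of a univariate sample its own bandwidth. We prove that, given any density estimator whatsoever, these bandwidths can be selected from the data, with auxiliary randomization, so that the mean integrated squared error exceeds that of the given estimator by at most $(\kappa(f)+o(1))/n$ at every density $f$ with four integrable derivatives. The best constant $\kappa(f)$ is identified through the limit law of the error at the optimal bandwidths. It is zero if $f$ is positive almost everywhere, and strictly positive if $f$ has compact support. In particular, when a bound on the spectrum of $f$ is known, a nonnegative kernel can reproduce the parametric rate of the sinc kernel, constant included. We also show that, for every square integrable density and every sample size, the optimal bandwidths exist and their expected error is at most a constant multiple of that of the best sinc estimator.

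*Key words and phrases:* Complete class, discrepancy, mean integrated squared error, optimal bandwidth, parametric rate, superkernel, variable kernel estimator.

## 1. Introduction

A kernel density estimator has two ingredients, the kernel and the bandwidth, and the first is usually thought to limit what can be gained by tuning the second. Let $X_1,\dots,X_n$ be independent real random variables with density $f\in\mathcal L_2$ and characteristic function $\varphi_f$. The classical estimator is $n^{-1}\sum_iK_h(x-X_i)$, where $K_h(x)=K(x/h)/h$. We judge any estimator $\tilde f_n$ by its mean integrated squared error

$$\mathrm{MISE}_f(\tilde f_n)=E_f\|\tilde f_n-f\|^2,$$

where $\|\cdot\|$ is the norm of $\mathcal L_2$.

Chacón, Montanero, Nogales and Pérez (2007) studied the bandwidth that minimizes the exact MISE, and found that it need not tend to zero. If $\varphi_f$ has compact support and $K$ is a superkernel or the sinc kernel, then a fixed bandwidth gives an unbiased estimator, with MISE of order $n^{-1}$ (see also Davis (1977) and Chacón, Montanero and Nogales (2007)). Such kernels take negative values. With a nonnegative kernel no bandwidth removes the bias (Yamato (1972)), and the best MISE for a smooth density is of order $n^{-4/5}$. However, as the first of these papers points out, nonnegative kernels do admit the local zero-bias bandwidths of Sain and Scott (2002). So one may ask whether the obstacle is the kernel, or the use of only one bandwidth.

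To find out, we keep a nonnegative kernel, equal weights and centres at the observations, and set only the bandwidths free:

$$f_{n,\mathbf h}(x)=\frac1n\sum_{i=1}^nK_{h_i}(x-X_i),\qquad \mathbf h=(h_1,\dots,h_n)\in(0,\infty)^n. \tag{1}$$

This is the variable kernel estimator of Breiman, Meisel and Purcell (1977), and it is always a density. Is there an optimal $\mathbf h$? How does it behave as $n\to\infty$? Above all, how much is lost by a statistician who uses only estimators of the form (1)?

Our main result answers the last question. Given any estimator $\tilde f_n$, we construct a randomized selector $\hat{\mathbf h}$ such that

$$\mathrm{MISE}_f(f_{n,\hat{\mathbf h}})\le \mathrm{MISE}_f(\tilde f_n)+o(n^{-1}) \tag{2}$$

for every $f$ that has four integrable derivatives and is positive almost everywhere. In this sense the estimators (1), with the Gaussian or the Epanechnikov kernel for instance, form an asymptotically complete class. They match superkernel estimators, and even efficient parametric estimators, to first order. Without positivity, $o(n^{-1})$ must be replaced by $(\kappa(f)+o(1))/n$, and we determine $\kappa(f)$.

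Earlier work on (1) mostly takes $h_i$ to be a smooth function of $X_i$, designed to cancel terms in the expansion of the bias. The square root law of Abramson (1982) imitates a kernel of order four, and Jones, McKay and Hu (1994) reach order six. Giné and Sang (2010) prove the corresponding uniform rates for data-driven versions, on bounded sets where the density stays away from zero. On the whole line the tails can spoil these gains (Terrell and Scott (1992), Hall (1992)). Other ways of improving on a nonnegative kernel leave the class (1). One can move the centres (Hall and Minnotte (2002)), change the weights (Cruz Cortés and Scott (2017)), or turn a signed estimator into a density afterwards (Glad, Hjort and Ushakov (2003)).

The mechanism here is different. Most of a random sample forms a set that is far more evenly spread than the sample itself, and this set tolerates a very small bandwidth. The remaining points are few, so they tolerate a larger one, and the splitting can be repeated. That deleting a few points makes a sample much more regular is known from discrepancy theory; see Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019), Bilyk and Steinerberger (2025) and Smirnov and Vershynin (2025). We need a version that accounts for every point, and we prove it below.

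Section 2 deals with the existence of optimal bandwidths and bounds their error without smoothness assumptions. Section 3 describes their limit behavior, and Section 4 contains the completeness theorem. The proofs are collected in Section 5.

## 2. Existence of the Optimal Bandwidths

Throughout the paper, $K$ is a bounded symmetric probability density, nonincreasing on $[0,\infty)$ and continuous at zero, with $m_2(K)=\int x^2K(x)dx<\infty$. We write $R(u)=\|u\|^2$, and $\|\cdot\|_1$ for the norm of $\mathcal L_1$. The letter $C$ denotes finite constants that depend only on $K$.

The smallest error that (1) can have on the sample at hand is

$$\Delta_n(f)=\inf_{\mathbf h\in(0,\infty)^n}\|f_{n,\mathbf h}-f\|^2 .$$

**Theorem 1.** *For every density $f\in\mathcal L_2$ and every sample, there exists $\mathbf h_0=(h_{0,1},\dots,h_{0,n})\in(0,\infty)^n$ such that $\|f_{n,\mathbf h_0}-f\|^2=\Delta_n(f)$.*

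The proof adapts that of Theorem 1 in Chacón, Montanero, Nogales and Pérez (2007). We fix a measurable choice of $\mathbf h_0$.

A natural benchmark for $\Delta_n(f)$ is the estimator based on the sinc kernel $\sin x/(\pi x)$, which profits from any degree of smoothness. With bandwidth $h$, its MISE is (Davis (1977))

$$M^S_{f,n}(h)=\frac1\pi\int_{1/h}^\infty|\varphi_f(t)|^2dt+\frac1{n\pi}\int_0^{1/h}\big(1-|\varphi_f(t)|^2\big)dt. \tag{3}$$

**Theorem 2.** *The following assertions hold for every $n\ge1$.*

(a) *For every density $f\in\mathcal L_2$, $\;E_f\Delta_n(f)\le C\inf_{h>0}M^S_{f,n}(h)$.*

(b) *For every $h>0$ there is a selector $\check{\mathbf h}$, depending only on $h$ and the data, such that $\mathrm{MISE}_f(f_{n,\check{\mathbf h}})\le C\,M^S_{f,n}(h)$ for every density $f\in\mathcal L_2$.*

Nothing is assumed here about the smoothness, boundedness, zeros or tails of $f$. The rest of the paper replaces the unspecified constant by exact ones, for smooth densities.

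## 3. Limit Behavior of the Optimal Bandwidths

Let $\mathcal F$ be the class of densities whose first four weak derivatives on $\mathbb R$ are integrable. Its members are bounded and continuous. It contains the finite normal mixtures, the Student, logistic and lognormal densities, and every density whose characteristic function has compact support.

For $f\in\mathcal F$, consider the convex cone of functions that smoothing cannot increase where the data fall:

$$\Gamma_f=\{\psi\in\mathcal L_2:\ K_h*\psi\le\psi\ \text{ a.e. on }\{f>0\},\text{ for every }h>0\}.$$

Let $\mathbb G$ be the centred Gaussian process on $\mathcal L_2$ with $\mathrm{Cov}(\mathbb G\psi,\mathbb G\phi)=\mathrm{Cov}_f(\psi(X_1),\phi(X_1))$, and set

$$Z_f=\sup\{\mathbb G\psi:\ \psi\in\Gamma_f,\ \|\psi\|\le1\},\qquad \kappa(f)=EZ_f^2 .$$

The supremum is taken along a sequence $\psi_1=0,\psi_2,\dots$ that is dense in this set of functions. As $\mathbb G$ is continuous in quadratic mean, the choice of the sequence does not matter.

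**Theorem 3.** *Let $f\in\mathcal F$. The following assertions hold.*

(a) *The constant $\kappa(f)$ is finite, $n\Delta_n(f)\to Z_f^2$ in distribution, and $nE_f\Delta_n(f)\to\kappa(f)$.*

(b) *If $\{f>0\}$ is, up to a null set, the real line, a half-line or the union of two half-lines, then $\kappa(f)=0$.*

(c) *If there are $x_1<x_2$ and $\delta>0$ such that $\int_{x_1}^{x_2}f>0$ and $f=0$ on $[x_1-\delta,x_1]\cup[x_2,x_2+\delta]$, then $\kappa(f)>0$.*

(d) *If $f$ has compact support and $H_n=n^{-1/2}\sum_i\min(h_{0,i}^2,1)$, then both $H_n$ and $1/H_n$ are bounded in probability.*

Suppose that $\{f>0\}$ is, up to a null set, a finite union of disjoint closed intervals of positive length. Then (b) and (c) say that $\kappa(f)=0$ if and only if none of these intervals is bounded. Notice also that $\Gamma_f$ depends on $f$ only through $\{f>0\}$, and that no derivative of $f$ appears in the limit.

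By (d), for compactly supported $f\in\mathcal F$ the root mean square of the optimal bandwidths, truncated at one, has exact order $n^{-1/4}$ rather than the familiar $n^{-1/5}$.

## 4. Asymptotic Completeness

The vector $\mathbf h_0$ depends on $f$. We now define a selector that uses only the data and a pilot estimator $\tilde f_n$. The pilot may be any estimator with values in $\mathcal L_2$, computed from the same sample.

For an integer $N\ge1$, let $q(N)$ be the largest of the numbers $1,2,4,\dots$ not exceeding $N^{1/20}$, and define the finite grid

$$\mathcal H(N)=\{2^{j/q(N)}:j\in\mathbb Z\}\cap[N^{-2/5},N].$$

For $m\in\mathbb Z$, let $n_m$ be the number of observations in $[m-1,m+2)$. Call $\mathbf h$ *allowed* if $h_i\in\mathcal H(n_m)$ whenever $X_i\in[m,m+1)$. Let $\mathcal C_n$ be the convex hull of the functions $f_{n,\mathbf h}$ with $\mathbf h$ allowed. Its elements are

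$$\frac1n\sum_{i=1}^n\sum_hw_{ih}K_h(\cdot-X_i), \tag{4}$$

where $(w_{ih})_h$ is a probability vector on the grid of $X_i$. The selector has two steps.

1. Find the point $\bar f_n$ of $\mathcal C_n$ nearest to $\tilde f_n$ in $\mathcal L_2$. This is a finite convex quadratic program.
2. Round the weights of $\bar f_n$ at random to zeros and ones, as in Lemma 4 below. This gives one bandwidth $\hat h_i$ to each observation.

**Theorem 4.** *Let $\tilde f_n$ be any estimator with values in $\mathcal L_2$, let $\hat{\mathbf h}$ be the selector just defined, and let $f\in\mathcal F$. The following assertions hold.*

(a) *For every $n\ge1$,*

$$\mathrm{MISE}_f(f_{n,\hat{\mathbf h}})\le\mathrm{MISE}_f(\tilde f_n)+\frac{\kappa_n(f)}n,$$

*where $\kappa_n(f)$ does not depend on the pilot, $\kappa_n(f)\le C(1+\|f^{(4)}\|_1)$, and $\kappa_n(f)\to\kappa(f)$.*

(b) *Every sequence of selectors $\mathbf h$, randomized or not, has $\liminf_n n\,\mathrm{MISE}_f(f_{n,\mathbf h})\ge\kappa(f)$. Hence no construction satisfies* (a) *for all pilots with a smaller limit.*

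(c) *If $f>0$ almost everywhere and the sequence $\sqrt n(\tilde f_n-f)$ is tight in $\mathcal L_2$, then $\sqrt n\,\|f_{n,\hat{\mathbf h}}-\tilde f_n\|\to0$ in probability.*

Part (a) and Theorem 3(b) give (2). Part (a) also shows that, over any subclass of $\mathcal F$ on which $\|f^{(4)}\|_1$ is bounded, restricting attention to estimators of the form (1) raises the minimax MISE by at most $O(n^{-1})$. If that minimax risk is of larger order than $n^{-1}$, its exact asymptotic constant is therefore attained within (1). Any adaptivity of the pilot over such classes is inherited too.

The randomization only serves to remove a cross term. One may instead take the allowed $\mathbf h$ for which $f_{n,\mathbf h}$ is nearest to $\bar f_n$. By Lemma 4, part (c) is then unchanged, and the square root of the bound in (a) increases by $o(n^{-1/2})$.

These results describe what bandwidth selection can achieve. The grids have not been tuned for practical use, and we claim no rate for the convergence $\kappa_n(f)\to\kappa(f)$.

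**Example 1.** Suppose that $\varphi_f$ vanishes outside a known interval $[-D,D]$. Then $f$ is analytic, hence positive almost everywhere, and $\|f^{(j)}\|_1\le D^j$ by Bernstein's inequality. Take as pilot the sinc estimator with the zero-bias bandwidth $1/D$. By (3) its MISE is $(D/\pi-R(f))/n$, and it obeys the central limit theorem in $\mathcal L_2$. Theorem 4(a) gives the upper bound, and Theorem 4(c) with Fatou's lemma gives the lower bound, in

$$n\,\mathrm{MISE}_f(f_{n,\hat{\mathbf h}})\to\frac D\pi-R(f).$$

For the Fejér-de la Vallée-Poussin density $(1-\cos x)/(\pi x^2)$ and $D=1$, the limit is $2/(3\pi)$.

Moreover, $\sqrt n\|f_{n,\hat{\mathbf h}}-\tilde f_n\|$ tends to zero in probability and has bounded second moment, so $\|E_ff_{n,\hat{\mathbf h}}-f\|^2=o(n^{-1})$. Thus, although a nonnegative kernel has no zero-bias bandwidth, it has data-driven bandwidths whose bias is negligible at the parametric scale.

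**Example 2.** Let $f$ be normal, and let the pilot be the normal density fitted by maximum likelihood. The map from the parameters to the density is differentiable into $\mathcal L_2$, so $\sqrt n(\tilde f_n-f)$ converges in distribution. By Theorem 4(c), $\sqrt n(f_{n,\hat{\mathbf h}}-f)$ has the same limit. An equally weighted sum of Epanechnikov kernels centred at the data can therefore have the limit law of the efficient parametric estimator.

## 5. Proofs

We write $\langle\cdot,\cdot\rangle$ and $\mathrm{dist}$ for the inner product and the distance in $\mathcal L_2$, and drop the subscript from $E_f$. A *power of two* is a number $2^j$ with $j\in\mathbb Z$.

**Proof of Theorem 1.** Put $K_\infty=0$, so that $h\mapsto K_h$ is continuous from $(0,\infty]$ into $\mathcal L_2$. As $K\ge0$, we have $\|f_{n,\mathbf h}\|\ge\|K_{h_i}\|/n$, which tends to infinity as $h_i\to0$. Hence the error has a minimizer $\mathbf h$ in $(0,\infty]^n$.

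Suppose that $k\ge1$ of its coordinates are infinite, $h_1$ among them. Then $e=f_{n,\mathbf h}-f$ is integrable, with $\int e=-k/n$. Replacing $h_1$ by a finite $h$ changes the squared error by

$$\frac1{n^2h}\Big[R(K)+2n\int K\Big(\frac{x-X_1}h\Big)e(x)dx\Big].$$

As $h\to\infty$, the bracket tends to $R(K)-2kK(0)$. This is negative because $R(K)\le K(0)$, which contradicts minimality. ∎

For the other theorems we work locally, with the norms $\|u\|_{(k)}^2=\int(1+|x-k|)^2u(x)^2dx$, $k\in\mathbb Z$. Since $\sum_k(1+|x-k|)^{-2}$ is bounded, the Cauchy-Schwarz inequality gives

$$\Big\|\sum_ku_k\Big\|^2\le C\sum_k\|u_k\|_{(k)}^2. \tag{5}$$

**Lemma 1.** (a) *Let $\nu$ be a finite signed measure on $[-1,1]$ with total mass zero, whose distribution function is bounded in absolute value by $\delta$. Then $\|K_h*\nu\|\le C\delta/h$ for all $h>0$, and $\|K_h*\nu\|_{(0)}\le C\delta/h$ for $h\le1$.*

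(b) *Let $u\in\mathcal L_2$ vanish outside $[-1,1]$, and let $h\le1$. Then $\|K_h*u-u\|_{(0)}\le C\|u\|$. If $u$ has two integrable derivatives on $\mathbb R$, then also $\|K_h*u-u\|_{(0)}\le Ch^{3/2}\|u''\|_1$.*

**Proof.** Translation by $z$ multiplies $\|\cdot\|_{(0)}$ by at most $1+|z|$. With Minkowski's inequality, this gives the first claim of (b).

For (a), let $F_\nu$ be the distribution function of $\nu$. It vanishes outside $[-1,1]$, and $K_h*\nu=F_\nu*dK_h$. By unimodality, $\int|dK_h|=2K(0)/h$ and $\int|z|\,|dK_h(z)|=1$. Now apply Minkowski's inequality again.

For the last claim, put $u_z=u(\cdot+z)+u(\cdot-z)-2u$. This is the convolution of $u''$ with $x\mapsto(|z|-|x|)_+$, so $\|u_z\|\le|z|^{3/2}\|u''\|_1$. If $|z|\le1$, then $\|u_z\|_{(0)}\le3\|u_z\|$. If $|z|>1$, then $\|u_z\|_{(0)}\le C|z|\,\|u\|\le C|z|^{3/2}\|u''\|_1$. Finally, $K_h*u-u=\frac12\int u_{hz}K(z)dz$ by symmetry. ∎

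The next lemma splits a sample into layers. The later layers may be larger, but they are more evenly spread.

**Lemma 2.** *Let $U_1,\dots,U_N$ be independent and uniform on $[0,1)$, and let $J=\lfloor\log_2N\rfloor$. For $S\subset\{1,\dots,N\}$ put*

$$S(I)=\#\{i\in S:U_i\in I\},\qquad \mathrm{disc}(S)=\sup_{0\le t\le1}\big|S([0,t))-|S|t\big|.$$

*There are a random partition $L_0,\dots,L_J$ of $\{1,\dots,N\}$, with empty parts permitted, and random variables $\omega_j\ge0$ such that*

$$|L_j|\le2^{j+1}\omega_j,\qquad\mathrm{disc}(L_j)\le4\omega_j,\qquad E\Big(\sum_{j=0}^J2^{9j/20}\omega_j\Big)^2\le CN.$$

**Proof.** Call the intervals $[a2^{-j},(a+1)2^{-j})$, $a=0,\dots,2^j-1$, the cells of level $j$, and let $S_0=\{1,\dots,N\}$. Define $\omega_j$ as the supremum of $|S_0(I)-N|I||$ over the intervals $I$ contained in a cell of level $j$. Then $\omega_{j+1}\le\omega_j$. Let $c_j$ be the least number of points in a cell of level $j$. We have

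$$c_0=N,\qquad 2c_{j+1}\le c_j,\qquad c_{J+1}=0,\qquad c_j\ge N2^{-j}-\omega_j .$$

Starting from $S_{J+1}=\emptyset$, choose sets $S_{J+1}\subset S_J\subset\dots\subset S_0$ such that $S_j$ has exactly $c_j$ points in each cell of level $j$. This is possible because such a cell contains $2c_{j+1}\le c_j$ points of $S_{j+1}$, and at least $c_j$ points in all. Then $0\le N-|S_j|\le2^j\omega_j$.

If an interval $I$ lies in a cell of level $j$, then

$$S_j(I)-|S_j||I|\le S_0(I)-N|I|+(N-|S_j|)2^{-j}\le2\omega_j .$$

The left side vanishes when $I$ is a whole cell. Applying the bound to the two pieces into which $t$ cuts its cell, we get $\mathrm{disc}(S_j)\le2\omega_j$. So $L_j=S_j\setminus S_{j+1}$ satisfies $\mathrm{disc}(L_j)\le4\omega_j$ and $|L_j|\le N-|S_{j+1}|\le2^{j+1}\omega_j$.

It remains to bound $\omega_j$ for $j\le J$. The number $M$ of points in a given cell is binomial with mean $\mu=N2^{-j}\ge1$. The supremum over that cell is at most $|M-\mu|+2MV$, where $V$ is the Kolmogorov distance between the empirical distribution of those $M$ points and the uniform distribution on the cell.

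The Dvoretzky-Kiefer-Wolfowitz inequality $P(\sqrt M\,V>t\mid M)\le2e^{-2t^2}$ (Massart (1990)) gives $E[(MV)^{40}\mid M]\le CM^{20}$. As $\mu\ge1$, Rosenthal's inequality gives $E|M-\mu|^{40}+EM^{20}\le C\mu^{20}$. Summing over the cells, $E\omega_j^{40}\le C2^j\mu^{20}$, and therefore

$$(E\omega_j^2)^{1/2}\le C\sqrt N\,2^{-19j/40}.$$

Since $9/20<19/40$, Minkowski's inequality finishes the proof. ∎

Giving one bandwidth to each layer removes the bias of an estimator with fixed bandwidth $b$.

**Lemma 3.** *Let $Y_1,\dots,Y_N$ be independent, with a density $g\in\mathcal L_2$ that vanishes outside $[-1,1]$. Suppose that, for some $A\ge1$ and $B\ge0$,*

$$\|K_h*g-g\|_{(0)}\le Ah^{3/2}+B,\qquad0<h\le1. \tag{6}$$

*Let $b\le1$ be a power of two and let $0\le\eta\le1$. There are powers of two $h_1,\dots,h_N\in[\eta,1]$, depending on the $Y_i$, such that*

$$e=\sum_{i=1}^N(K_{h_i}-K_b)(\cdot-Y_i)-N(g-K_b*g)$$

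*satisfies*

$$E\|e\|_{(0)}^2\le C\big[Nb^{1/4}A+N^2(A^2\eta^3+B^2)+Nb^{-2}I_{\{\eta>b\}}\big].$$

**Proof.** Apply Lemma 2 to $U_i=G(Y_i)$, where $G$ is the distribution function of $g$. The signed measure $\nu_j=\sum_{i\in L_j}\delta_{Y_i}-|L_j|g(x)dx$ satisfies the hypothesis of Lemma 1(a) with $\delta=4\omega_j$.

Put $s_j=(2^jA)^{-2/5}$. Give every index in $L_j$ the bandwidth $\beta_j$, defined as the least power of two that is at least $\max\{\eta,\min(b,s_j)\}$. Then

$$e=\sum_j(K_{\beta_j}-K_b)*\nu_j+\sum_j|L_j|(K_{\beta_j}*g-g).$$

We bound the $j$th term of the first sum in the norm $\|\cdot\|_{(0)}$, using Lemma 1(a).

- If $\eta>b$, then $\beta_j>b$ and the norm is at most $C\omega_j/b$.
- If $\eta\le b\le s_j$, then $\beta_j=b$ and the term vanishes.
- If $\eta\le b$ and $s_j<b$, then $s_j\le\beta_j\le b$ and the norm is at most $C\omega_j/s_j\le C\omega_jb^{1/8}s_j^{-9/8}$.

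By (6), the $j$th term of the second sum has norm at most

$$C|L_j|(A\eta^{3/2}+B)+C2^j\omega_jA\min(b,s_j)^{3/2}.$$

Here $2^jA=s_j^{-5/2}$ and $\min(b,s_j)^{3/2}\le b^{1/8}s_j^{11/8}$, so the last summand is again at most $C\omega_jb^{1/8}s_j^{-9/8}$. As $s_j^{-9/8}=(2^jA)^{9/20}$, we obtain

$$\|e\|_{(0)}\le C\big(b^{1/8}A^{9/20}+b^{-1}I_{\{\eta>b\}}\big)\sum_j2^{9j/20}\omega_j+CN(A\eta^{3/2}+B).$$

Square this and use Lemma 2. ∎

To pass to the whole line, fix a smooth $\chi\ge0$ with compact support in $(-1,1)$ such that the functions $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z$, add up to one. Given the sample, attach independent labels $\ell_i$ to the observations, with $\ell_i=k$ having probability $\chi_k(X_i)$. Put

$$p_k=\int f\chi_k,\qquad g_k=f\chi_k/p_k,\qquad N_k=\#\{i:\ell_i=k\},$$

ignoring every $k$ with $p_k=0$. Then $N_k$ is binomial$(n,p_k)$. Given the labels, the observations with label $k$ are independent with density $g_k$, so Lemma 3, translated by $k$, applies to them. We call the resulting error $e_k$, with $e_k=0$ if $N_k=0$. The labels are only a device for showing that good bandwidths exist.

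**Proof of Theorem 2.** By rescaling the data, it suffices to compare with $M=M^S_{f,n}(1)$. The function $v(t)=1-|\varphi_f(t)|^2=E[1-\cos t(X_1-X_2)]$ satisfies $v(2t)\le4v(t)$. Hence

$$1=\int_1^2v+\int_1^2|\varphi_f|^2\le8\int_0^1v+\int_1^\infty|\varphi_f|^2,$$

and (3) gives $1/n\le8\pi M$.

Fix a real Schwartz function $\theta$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Write $f=u+r$ with $u=\theta*f$. Then $\|u\|_1+\|u'\|_1+\|u''\|_1\le C$ and $\|r\|^2\le M$. By Lemma 1(b), $g_k$ satisfies (6), in the norm $\|\cdot\|_{(k)}$, with

$$A_k=1+C\|(u\chi_k)''\|_1/p_k,\qquad B_k=C\|r\chi_k\|/p_k .$$

Thus $\sum_kp_kA_k\le C$ and $\sum_kp_k^2B_k^2\le CM$. Taking $h=1/A_k$ in (6), and using $\|K_h*g_k\|^2\le R(K)/h$, we also get $\|g_k\|_{(k)}^2\le C(A_k+B_k^2)$.

We now choose the bandwidths so that $V_k=\sum_{\ell_i=k}K_{h_i}(\cdot-X_i)-np_kg_k$ satisfies

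$$E\|V_k\|_{(k)}^2\le C(np_kA_k+n^2p_k^2B_k^2). \tag{7}$$

If $np_k<1$, take $h_i=1$ for all observations with label $k$. Then (7) follows from $EN_k^2\le2np_k$ and the bound for $g_k$. If $np_k\ge1$, use Lemma 3 with $b=1$ and $\eta=0$, and write

$$V_k=e_k+\sum_{\ell_i=k}[K(\cdot-X_i)-K*g_k]+(N_k-np_k)g_k .$$

The first term obeys the bound in (7) because $EN_k^2\le2n^2p_k^2$. The other two have mean squared norms at most $Cnp_k$ and $np_k\|g_k\|_{(k)}^2$, so (7) holds.

As $n(f_{n,\mathbf h}-f)=\sum_kV_k$, (5) and (7) yield $E\Delta_n(f)\le C(1/n+M)\le CM$. This proves (a).

For (b), let $\tilde f_n$ be the sinc estimator with bandwidth one. Let $\check{\mathbf h}$ be the first vector, in a fixed enumeration of the positive rational vectors, that minimizes $\|f_{n,\mathbf h}-\tilde f_n\|$ to within $n^{-1/2}$. Then

$$\|f_{n,\check{\mathbf h}}-f\|\le2\|\tilde f_n-f\|+\Delta_n(f)^{1/2}+n^{-1/2},$$

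and the right side has mean square at most $CM$. ∎

Next comes the rounding step. Rounding with control of all partial sums is a classical device (Tijdeman (1980), Knuth (1995)).

**Lemma 4.** *Fix the sample and $c\in\mathcal C_n$. There is a random allowed vector $\mathbf h$ such that, with $E^*$ denoting expectation over the randomization,*

$$E^*f_{n,\mathbf h}=c,\qquad E^*\|f_{n,\mathbf h}-c\|^2\le\rho_n:=\frac C{n^2}\sum_mn_m^{9/10}.$$

*Moreover, $n\rho_n\le C$, and $nE\rho_n\to0$ for every density $f$.*

**Proof.** Write $c$ as in (4). Fix an interval $[m,m+1)$ that contains observations, and number these in increasing order. Consider the polytope of arrays $z_{ih}\ge0$, $h\in\mathcal H(n_m)$, such that

$$\sum_hz_{ih}=1\ \text{ for all }i,\qquad\Big\lfloor\sum_{i\le l}w_{ih}\Big\rfloor\le\sum_{i\le l}z_{ih}\le\Big\lceil\sum_{i\le l}w_{ih}\Big\rceil\ \text{ for all }l,h.$$

This is a network flow polytope. Node $i$ supplies one unit and sends $z_{ih}$ to node $(i,h)$. Node $(l,h)$ forwards $\sum_{i\le l}z_{ih}$ to $(l+1,h)$, or to a common sink if $l$ is the last index.

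A flow polytope with integer supplies and bounds has integer vertices (Schrijver (1986, Chapter 19)). Since $w$ belongs to the polytope, it is the mean of a random vertex $z$. Let $h_i$ be the unique $h$ with $z_{ih}=1$, and do this independently for different $m$.

For each $h$, the measure $\nu_h=\sum_i(z_{ih}-w_{ih})\delta_{X_i}$ has distribution function bounded by one in absolute value. Subtracting its total mass at the point $m+1$ and using Lemma 1(a), we get $\|K_h*\nu_h\|\le C(h^{-1}+h^{-1/2})$. Summing over the geometric grid,

$$\Big\|\sum_hK_h*\nu_h\Big\|\le Cq(n_m)\,n_m^{2/5}\le Cn_m^{9/20}.$$

The errors from different intervals are independent and centred, which proves the first claim.

Finally, $\sum_mn_m^{9/10}\le\sum_mn_m=3n$. Also $En_m^{9/10}/n\le\min\{\int_{m-1}^{m+2}f,\ n^{-1/10}\}$, so $nE\rho_n\to0$ by dominated convergence. ∎

From now on $f\in\mathcal F$. Let $\mathbb G_n\psi=n^{-1/2}\sum_i[\psi(X_i)-E\psi(X_i)]$, and let $\mathcal D_n=\sqrt n(\mathcal C_n-f)$. For a power of two $b\le1$, put

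$$\zeta_n=n^{-1/2}\sum_i[K_b(\cdot-X_i)-K_b*f],\qquad\varepsilon_n(b)=\mathrm{dist}(\zeta_n,\mathcal D_n).$$

Notice that $\langle\zeta_n,\psi\rangle=\mathbb G_n(K_b*\psi)$. For fixed $b$, the summands of $\zeta_n$ are independent, identically distributed, centred and bounded in $\mathcal L_2$. So $\zeta_n$ converges in distribution in $\mathcal L_2$ to a Gaussian element, and $\sup_nE\|\zeta_n\|^4<\infty$. We denote by $\xi_n$ the point of $\mathcal D_n$ nearest to $\zeta_n$.

**Lemma 5.** *Let $\Lambda=1+\|f^{(4)}\|_1$. Then $E\varepsilon_n(1)^2\le C\Lambda$ for all $n$, and $\limsup_nE\varepsilon_n(b)^2\le C\Lambda b^{1/4}$ for every power of two $b\le1$.*

**Proof.** By Lemma 1(b), $g_k$ satisfies (6) with $B_k=0$ and $A_k=1+C\|(f\chi_k)''\|_1/p_k$. The Landau-Kolmogorov inequality in $\mathcal L_1$ (Stein (1957)) states that $\|u^{(j)}\|_1\le C\|u\|_1^{1-j/4}\|u^{(4)}\|_1^{j/4}$ for $0\le j\le4$. Applying it first to $f\chi_k$ and then to $f$,

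$$\sum_kp_kA_k^2\le2+C\sum_k\|(f\chi_k)^{(4)}\|_1\le C\Lambda. \tag{8}$$

For each label with $N_k\ge1$, use Lemma 3 with $\eta=N_k^{-2/5}$. If $X_i\in[m,m+1)$ has label $k$, then $k\in\{m,m+1\}$, so $N_k\le n_m$. Hence the resulting vector $\mathbf h$ is allowed. Moreover,

$$\sqrt n(f_{n,\mathbf h}-f)-\zeta_n=n^{-1/2}\sum_k\big[e_k+(N_k-np_k)(g_k-K_b*g_k)\big].$$

In the bound of Lemma 3 we have $N_k^2\eta^3=N_k^{4/5}$ and $N_kb^{-2}I_{\{\eta>b\}}\le N_k^{4/5}b^{-5/2}$. The second term in the brackets has mean squared $\|\cdot\|_{(k)}$-norm at most $np_kA_k^2b^3$. Since $EN_k^{4/5}\le\min(np_k,n^{4/5})$, (5) gives

$$E\varepsilon_n(b)^2\le C\sum_kA_k^2\big[b^{1/4}p_k+b^{-5/2}\min(p_k,n^{-1/5})\big].$$

Both claims follow from (8), the second by dominated convergence. ∎

The last lemma shows where the cone $\Gamma_f$ comes from. Put $\sigma(u)=\sup_k\langle u,\psi_k\rangle$, with the sequence $\psi_k$ of Section 3.

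**Lemma 6.** *Fix $b$, and let $u_n$ be a tight sequence of random elements of $\mathcal L_2$. Then the positive part of*

$$\mathrm{dist}(u_n,\mathcal D_n)-\sigma(u_n-\zeta_n)-\varepsilon_n(b)$$

*tends to zero in probability.*

**Proof.** Let $\mathcal A$ be the set of $t\in\mathcal L_2$ for which $\mathrm{dist}(f+t,\mathcal C_n)\to0$ in probability. It is closed and convex. We first show that it contains

$$t_{Q,h}=K_h*(fI_Q)-fI_Q$$

for every Borel set $Q$ and every $h>0$.

Take $h$ and $h'$ whose logarithms to base two are dyadic rationals. Both lie in $\mathcal H(N)$ for all $N\ge N^*$, say. Give bandwidth one to the observations in intervals $[m,m+1)$ with $n_m<N^*$. Their proportion is at most $n^{-1}\sum_m\min(n_m,N^*)$, whose mean tends to zero by dominated convergence. Give the other observations bandwidth $h$ if they lie in $Q$, and $h'$ otherwise.

This vector is allowed. By the law of large numbers in $\mathcal L_2$, the corresponding estimator tends in probability to $K_h*(fI_Q)+K_{h'}*(fI_{Q^c})$. Let $h'\to0$, and then use continuity in $h$. As $\mathcal A$ is closed, it contains every $t_{Q,h}$.

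Let $\mathcal T$ be the convex cone generated by the $t_{Q,h}$. Since $\langle t_{Q,h},\psi\rangle=\int_Q(K_h*\psi-\psi)f$, the polar cone of $\mathcal T$ is $\Gamma_f$. In a Hilbert space, the distance from $u$ to a convex cone is the supremum of $\langle u,\psi\rangle$ over the unit ball of the polar cone. Thus $\mathrm{dist}(u,\mathcal T)=\sigma(u)$.

Each $t\in\mathcal T$ equals $at'$ for some $a\ge0$ and $t'\in\mathcal A$. Choose $c_n\in\mathcal C_n$ with $c_n-f\to t'$ in probability. For $n\ge a^2$, convexity gives

$$(1-a/\sqrt n)\,\xi_n+a(c_n-f)\in\mathcal D_n .$$

By Lemma 5, $\|\xi_n\|$ is bounded in probability. Therefore $\mathrm{dist}(\xi_n+t,\mathcal D_n)\to0$ in probability. It follows that, for any finite $\mathcal T_0\subset\mathcal T$,

$$\mathrm{dist}(u_n,\mathcal D_n)\le\min_{t\in\mathcal T_0}\|u_n-\zeta_n-t\|+\varepsilon_n(b)+o_P(1).$$

Given $\delta>0$, there is a compact set that contains $u_n-\zeta_n$ with probability at least $1-\delta$, for every $n$. By compactness we can choose $\mathcal T_0$ so that $\min_{t\in\mathcal T_0}\|u-t\|\le\sigma(u)+\delta$ for all $u$ in that set. The lemma follows. ∎

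**Proof of Theorem 3.** (a) Let $d_n=\mathrm{dist}(0,\mathcal D_n)=\sqrt n\,\mathrm{dist}(f,\mathcal C_n)$, and define

$$\kappa_n(f)=Ed_n^2+nE\rho_n .$$

Applying Lemma 4 to the point of $\mathcal C_n$ nearest to $f$ gives $n\Delta_n(f)\le d_n^2+n\rho_n$. Also $d_n\le\|\zeta_n\|+\varepsilon_n(b)$ for every $b$. Taking $b=1$ and using Lemma 5,

$$nE\Delta_n(f)\le\kappa_n(f)\le C\Lambda. \tag{9}$$

We start with the lower bound. Almost surely, $K_h*\psi_k(X_i)\le\psi_k(X_i)$ for all $i$, all $k$ and all rational $h>0$. By continuity in $h$, this holds for all $h>0$. Consequently

$$\langle\xi,\psi_k\rangle\le\mathbb G_n\psi_k \tag{10}$$

for every $\xi=\sqrt n(f_{n,\mathbf h}-f)$ with $\mathbf h\in(0,\infty)^n$, and so also for every $\xi\in\mathcal D_n$. In particular,

$$\sqrt{n\Delta_n(f)}\ge Z_{n,l}:=\max_{k\le l}(-\mathbb G_n\psi_k)\ge0.$$

As $n\to\infty$, $Z_{n,l}$ converges in distribution, and with its second moment, to $Z_l=\max_{k\le l}\mathbb G\psi_k$. Since $Z_l\uparrow Z_f$, we get $\liminf_n nE\Delta_n(f)\ge\kappa(f)$. By (9), $\kappa(f)$ is finite.

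For the upper bound, fix $b$ and apply Lemma 6 with $u_n=0$. The positive part in that lemma is then at most $\|\zeta_n\|$, so it tends to zero in quadratic mean. Since $\sigma$ is continuous and $0\le\sigma(-\zeta_n)\le\|\zeta_n\|$, the central limit theorem and Lemma 5 give

$$\limsup_n(Ed_n^2)^{1/2}\le\Big(E\big[\sup_k\mathbb G(K_b*\psi_k)\big]^2\Big)^{1/2}+C\Lambda^{1/2}b^{1/8}. \tag{11}$$

Here we have used that $\mathbb G$ and $-\mathbb G$ have the same law. Next, (10) with $\xi=\xi_n$ shows that

$$\mathbb G_n(K_b*\psi_k-\psi_k)\le\langle\zeta_n-\xi_n,\psi_k\rangle\le\varepsilon_n(b)\quad\text{for all }k.$$

Take the maximum over $k\le l$, which is nonnegative, and let first $n$ and then $l$ tend to infinity. This gives

$$E\big[\sup_k\mathbb G(K_b*\psi_k-\psi_k)\big]^2\le C\Lambda b^{1/4}.$$

So the right side of (11) is at most $\kappa(f)^{1/2}+C\Lambda^{1/2}b^{1/8}$. Let $b\to0$ and recall that $nE\rho_n\to0$. With (9) and the lower bound, we conclude that

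$$\lim_nnE\Delta_n(f)=\lim_n\kappa_n(f)=\kappa(f). \tag{12}$$

Finally,

$$E\big(\sqrt{n\Delta_n(f)}-Z_{n,l}\big)^2\le nE\Delta_n(f)-EZ_{n,l}^2\to\kappa(f)-EZ_l^2 ,$$

and this limit tends to zero as $l\to\infty$. Hence $\sqrt{n\Delta_n(f)}\to Z_f$ in distribution.

(b) Let $\psi\in\Gamma_f$, and let $f>0$ almost everywhere on an open half-line $I$. For smooth $\phi\ge0$ with compact support in $I$,

$$0\ge h^{-2}\langle K_h*\psi-\psi,\phi\rangle=\big\langle\psi,h^{-2}(K_h*\phi-\phi)\big\rangle\to\tfrac12m_2(K)\langle\psi,\phi''\rangle$$

as $h\to0$, by Parseval's identity and dominated convergence. So $\psi$ agrees almost everywhere on $I$ with a concave function. Also $\sup_x|K_h*\psi(x)|\le\|K_h\|\,\|\psi\|\to0$ as $h\to\infty$, so $\psi\ge0$ almost everywhere on $I$.

A nonnegative concave function on a half-line cannot decrease towards the infinite end. Being square integrable, it must vanish. Under the hypothesis of (b), therefore, every $\psi\in\Gamma_f$ vanishes almost everywhere on $\{f>0\}$, and $Z_f=0$. In particular, $\Gamma_f=\{0\}$ if $f>0$ almost everywhere.

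(c) Every nonzero $\psi\in\Gamma_f$ gives $\kappa(f)\ge\mathrm{Var}\,\psi(X_1)/(2\|\psi\|^2)$, so it suffices to find one with positive variance. After a translation, $[x_1,x_2]=[-r,r]$.

Suppose first that this interval has probability less than one. Let $\psi$ equal $1$ on $[-r,r]$, $-2r/\delta$ on the two adjacent intervals of length $\delta$, and $0$ elsewhere. On $[-r,r]$ we have $K_h*\psi\le1=\psi$. For $y>r+\delta$, unimodality gives

$$\int_{-r}^rK_h(y-x)dx\le2rK_h(y-r)\le\frac{2r}\delta\int_r^{r+\delta}K_h(y-x)dx,$$

so $K_h*\psi(y)\le0=\psi(y)$. The case $y<-r-\delta$ is symmetric. Thus $\psi\in\Gamma_f$, and $\psi(X_1)$ is a nondegenerate Bernoulli variable.

If $[-r,r]$ has probability one, take $\psi(x)=(16r^2-x^2)_+$. For $|y|\le r$, the difference $\psi(y)-\frac12[\psi(y+z)+\psi(y-z)]$ equals $z^2$ if $|z|\le3r$, and is at least $3r^2$ otherwise. Hence, for some $c>0$ depending on $r$ and $K$,

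$$\psi(y)-K_h*\psi(y)\ge c\min(h^2,1),\qquad|y|\le r,\ h>0. \tag{13}$$

Again $\psi\in\Gamma_f$, and $\psi(X_1)$ is not degenerate.

(d) For every bounded $\phi\in\mathcal L_2$,

$$n^{-1/2}\sum_i(\phi-K_{h_{0,i}}*\phi)(X_i)=\mathbb G_n\phi-\sqrt n\langle f_{n,\mathbf h_0}-f,\phi\rangle. \tag{14}$$

By (a), the right side is bounded in probability. Taking for $\phi$ the function in (13) shows that $H_n$ is bounded in probability.

For the reverse bound, take an interval on which $f\ge c_0>0$. Choose smooth functions $\phi_1,\dots,\phi_l$ with disjoint supports in it, such that $\|\phi_j\|=1$ and $\int\phi_jf=0$. The variables $\mathbb G\phi_j$ are independent normal, with variances at least $c_0$. By Taylor's theorem, $|\phi_j-K_h*\phi_j|\le C_l\min(h^2,1)$ for some finite $C_l$. So (14) gives

$$\max_{j\le l}|\mathbb G_n\phi_j|\le\sqrt{n\Delta_n(f)}+C_lH_n .$$

Therefore, for every $a>0$,

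$$\limsup_nP(H_n\le1/C_l)\le P\big(\max_{j\le l}|\mathbb G\phi_j|\le a+1\big)+P(Z_f\ge a).$$

The right side is made arbitrarily small by choosing first $a$ and then $l$ large. ∎

**Proof of Theorem 4.** Let $c$ be the point of $\mathcal C_n$ nearest to $f$, so that $\|c-f\|^2=d_n^2/n$. Since $\bar f_n$ is the projection of $\tilde f_n$ onto the convex set $\mathcal C_n$, we have $\langle\tilde f_n-\bar f_n,\bar f_n-c\rangle\ge0$. Hence

$$\begin{aligned}\|\tilde f_n-f\|^2&\ge\|\bar f_n-f\|^2+\|\tilde f_n-\bar f_n\|^2+2\langle\tilde f_n-\bar f_n,c-f\rangle\\&\ge\|\bar f_n-f\|^2-\|c-f\|^2 .\end{aligned}$$

The rounding of Lemma 4 is unbiased, so

$$E^*\|f_{n,\hat{\mathbf h}}-f\|^2\le\|\bar f_n-f\|^2+\rho_n\le\|\tilde f_n-f\|^2+\frac{d_n^2}n+\rho_n .$$

Taking expectations and using (9) and (12) proves (a).

Every selector has squared error at least $\Delta_n(f)$, so the first claim of (b) follows from (12). The second follows by considering the pilot that ignores the data and returns the fixed function $f$.

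For (c), put $u_n=\sqrt n(\tilde f_n-f)$. As $f>0$ almost everywhere, $\Gamma_f=\{0\}$ and $\sigma\equiv0$. Lemma 6 then gives, for every $b$,

$$\sqrt n\,\|\tilde f_n-\bar f_n\|=\mathrm{dist}(u_n,\mathcal D_n)\le\varepsilon_n(b)+o_P(1).$$

The left side does not depend on $b$, so Lemma 5 shows that it tends to zero in probability. Finally, $nE\|f_{n,\hat{\mathbf h}}-\bar f_n\|^2\le nE\rho_n\to0$ by Lemma 4. ∎
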